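# Borrowing Strength for Marginal Effects in Smooth Hierarchical Quantile Models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far data from other units improve predictions for one unit when every unit has its own unknown conditional quantile function. There are $n$ units with $m$ observations each, and $d$ covariates whose law is the same in all units. We first show that, over finite populations of smooth positive densities, a feature of a subject's quantile trajectory has an identified best predictor if and only if it is an affine function of the marginal effect at the observed covariate. We then consider densities on a cube that are bounded away from zero and lie in a Hölder ball of order $s>1$. For all $n$ and $m$, the minimax regret in predicting the marginal effect is bounded above and below by constant multiples of $\{m(1+ne^{-aK})\}^{-\rho}$, with different constants $a>0$ in the two bounds. Here $\rho=2(s-1)/(2s+d)$ and $K=m^{(d+1)/(2s+d+1)}$. Thus units of bounded size can be pooled at the rate available if they were identical, while exponentially many units are needed, in the worst case, before large units gain anything in order. If the units depend in a Lipschitz way on $k$ hidden variables, the threshold for a gain falls to $n\asymp m^{ks/(2s+d)}$.

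**Keywords** hierarchical models, quantile regression, marginal effects, empirical Bayes, minimax regret

**MR(2020) Subject Classification** 62C12, 62G08, 62C20

## 1 Introduction

When students are observed within schools, or patients within clinics, the individual unit is often of as much interest as the population. In the normal hierarchical linear model
$$Y_{ij}=X_{ij}^T\beta_i+\epsilon_{ij},\qquad \beta_i=W_i\gamma+U_i,$$
the best predictor of $\beta_i$ shrinks the unit's own estimate towards the population [2]. It involves finitely many unknown parameters, which are easily learned from the other units. This is called *borrowing strength*.

Tian, Tang and Chan [1] set out to free this model from linearity, normality and constant variance. They let the level-1 regression be an unknown function of the covariates and of a hidden vector $\beta_i$, took its value and gradient as the level-2 response, and fitted the fixed effects by local quantile regression. Their asymptotic theory concerns population quantities, and their random effects are still predicted by the linear formula of normal theory. It is therefore natural to ask what can still be borrowed once the classical assumptions are dropped, and from how many units.

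These are empirical Bayes questions in the sense of Robbins [3]. Performance is measured by the *regret*, the excess risk over an oracle who knows the population of units. Sharp or nearly sharp regret bounds are known for normal and Poisson means [4–5]. Song, Lee and Ng [6] prove regret consistency in panel models with heterogeneous coefficients, and Chen, Deb and Ignatiadis [7] bound the regret when normality is only approximate.

The closest work is that of Johns [8] and of Ignatiadis, Saha, Sun and Muralidharan [9]. They allow each unit its own unknown error law and predict its mean by regressing one observation on the others. In [9], consistency is proved for fixed $m$ relative to an average of oracles that each use $m-1$ observations, and rates are proved relative to rules that are linear in the order statistics. For random curves, Cai and Yuan [10] found the joint effect of $n$ and $m$ on estimation of the population mean curve. We know of no corresponding minimax regret for individual marginal effects with unknown error laws.

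The purpose of this article is to provide one. We assume smooth positive densities and covariates that are independent of the unit, and we obtain four results.

1. Affine functions of the gradient are the only features of a subject's quantile trajectory whose best predictor is always identified (Theorem 1). The value of the trajectory is observed, so this singles out the pair (value, gradient), as chosen in [1].
2. For Hölder densities, we bound the minimax regret from both sides for all $n$ and $m$, against the oracle who uses all $m$ observations (Theorem 2). The effective number of units that can be pooled is $1+ne^{-\Theta(K)}$. For bounded $m$ the rate is exactly $n^{-\rho}$, with no logarithmic factor, although the oracle rule is a function of $m(d+1)$ variables.
3. Finitely many hidden variables, entering in a Lipschitz way, replace the exponential threshold by a polynomial one, which we determine exactly (Theorem 3). This quantifies the reduction of dimension that motivates $\beta_i$ in [1].
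4. Predicting the whole gradient curve of a unit's regression function costs an additional $e^{-\Theta(m)}$, which no number of units removes (Theorem 4).

Several ideas come from earlier work. Lemma 1 is the identity of Hoderlein and Mammen [11] (see also [12]), with the unit's other observations as conditioning variables. Raphan and Simoncelli [13] studied Bayes rules obtained by applying a linear operator to the marginal density. The favourable effect of product structure on finite mixtures appears in [14], and Lemma 2 uses a summation over multi-indices from [15]. Lemma 5 is a higher-order bias correction in the spirit of [16]. An exponentially small identification loss also occurs in the recalibration problem of [17]. Pooling units with nearby hidden variables is the principle of [18].

Section 2 gives the model, the identification theorem and the predictor. Section 3 gives the regret bounds, and Section 4 concludes. All proofs are in the Appendix.

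## 2 The Models and Estimation

Let $d\ge1$, $D=d+1$ and $z=(x,y)\in[0,1]^d\times[0,1]$. Unit $i$ has a density $f_i$ on $[0,1]^D$, and $f_1,\dots,f_n$ are drawn independently from an unknown law $\Pi$. Given these densities, the observations $Z_{ij}=(X_{ij},Y_{ij})$, $j=1,\dots,m$, are independent, and $Z_{ij}$ has density $f_i$. All units have the same unknown covariate density $h$. In this section the densities are uniformly bounded away from zero and have continuous, uniformly bounded first derivatives.

Write $H_f(x,y)=\int_0^yf(x,v)\,dv$. Let $F_f=H_f/h$ be the conditional distribution function and $q_f(\tau|x)$ the conditional quantile function. The model is then
$$\text{Level 1:}\quad Y_{ij}=q_{f_i}(V_{ij}|X_{ij}),\qquad\qquad \text{Level 2:}\quad f_i\sim\Pi, \tag{2.1}$$
with independent uniform ranks $V_{ij}$. Level-2 predictors with finitely many values can be handled stratum by stratum, and we omit them.

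The *trajectory* of subject $(i,j)$ is the curve $x'\mapsto q_{f_i}(V_{ij}|x')$. Its gradient at $X_{ij}$ is the subject's *marginal effect*. Implicit differentiation shows that this equals $\theta_{ij}=\theta(f_i;Z_{ij})$, where
$$\theta(f;z)=-\frac{\nabla_xH_f(z)-H_f(z)\nabla h(x)/h(x)}{f(z)}. \tag{2.2}$$

**Example** Consider the heteroscedastic model $Y_{ij}=\mu_i(X_{ij})+\sigma_i(X_{ij})\epsilon_{ij}$ with standard Cauchy errors, an error law used in the simulations of [1]. The marginal effect is $\nabla\mu_i(X_{ij})+\epsilon_{ij}\nabla\sigma_i(X_{ij})$. Transforming the response by the standard Cauchy distribution function multiplies it by an observed factor, and gives the conditional density
$$\frac{\sigma_i(x)}{\sigma_i^2(x)\sin^2\pi y+\{\cos\pi y+\mu_i(x)\sin\pi y\}^2},\qquad 0\le y\le1 .$$
The upper bound of Theorem 2 therefore applies on the transformed scale whenever $\mu_i$, $\log\sigma_i$ and $\log h$ lie in a fixed Hölder ball.

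By symmetry it suffices to predict $\theta_{11}$. Under squared error the best predictor is $\theta^*=E(\theta_{11}|\text{all data})$.

**Lemma 1** *Let $A=(Z_{12},\dots,Z_{1m})$ and $\bar f(z|A)=E\{f_1(z)|A\}$. Then $\theta^*=\theta(\bar f(\cdot|A);Z_{11})$.*

Since $\bar f(\cdot|A)$ is the conditional density of $Z_{11}$ given $A$, the best predictor is a quantile regression slope. One regresses $Y_{11}$ on $(X_{11},A)$ and differentiates in $X_{11}$ at the subject's conditional rank.

The next theorem shows that no other feature of the trajectory can be treated in this way. Fix $z=(x,y)$ with $0<y<1$, and let $\mathcal C_z$ be the set of $C^\infty$ curves $\zeta:[0,1]^d\to(0,1)$ with $\zeta(x)=y$. Let $\mathcal F_\infty$ be the set of strictly positive $C^\infty$ densities with $h\equiv1$. For $f\in\mathcal F_\infty$, the trajectory through $z$ is $\zeta_f=q_f(F_f(z)|\cdot)\in\mathcal C_z$.

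A *feature* is any map $T:\mathcal C_z\to\mathbb R$. Its best predictor, given the observations $z,z_2,\dots,z_m$, is
$$\frac{\int T(\zeta_f)f(z)f(z_2)\cdots f(z_m)\,d\Pi(f)}{\int f(z)f(z_2)\cdots f(z_m)\,d\Pi(f)}. \tag{2.3}$$
We call this predictor *identified* if any two finitely supported laws on $\mathcal F_\infty$ that give the same distribution of the data also give the same value of (2.3) for all $z_2,\dots,z_m$.

**Theorem 1** *For every $m\ge1$, the best predictor of $T$ is identified if and only if there are $a_0\in\mathbb R$ and $a_1\in\mathbb R^d$ such that $T(\zeta)=a_0+a_1^T\nabla\zeta(x)$ for all $\zeta\in\mathcal C_z$.*

**Remark** No continuity of $T$ is assumed. The theorem excludes the response at another covariate value, the curvature of the trajectory, and the square of a marginal effect. More may of course be identified under further restrictions on $\Pi$.

Lemma 1 leads to the following procedure. The details are given in the proofs of Lemmas 3 and 4.

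Step 1 Expand $\bar f(\cdot|A)$, $H_{\bar f}(\cdot,y)$ and $h$ in wavelets. Each coefficient has the form $E\{\xi(Z_{11})|A\}$ for a known function $\xi$.

Step 2 Estimate each coefficient, as a function of $A$, by least squares on units $2,\dots,n$. Use a finite set of candidate functions, which is coarser for coefficients known to be smaller.

Step 3 Truncate the resulting estimates to their known ranges and substitute them in (2.2).

## 3 Asymptotic Results

Fix $s>1$ and $L\ge2$. The Hölder norm $\|\cdot\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of highest order.

**Assumption 1** *$\Pi$ is a Borel law on the set $\mathcal F$ of densities $f$ on $[0,1]^D$ with $f\ge1/L$ and $\|f\|_{C^s}\le L$.*

**Assumption 2** *The covariate density $h(x)=\int f(x,y)\,dy$ is the same for $\Pi$-almost all $f$.*

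The minimax regret for the marginal effect is
$$R(n,m)=\inf_{\hat\theta}\sup_\Pi\big\{E|\hat\theta-\theta_{11}|^2-E|\theta^*-\theta_{11}|^2\big\}=\inf_{\hat\theta}\sup_\Pi E|\hat\theta-\theta^*|^2 .$$
Here $\hat\theta$ may use all the data, and $\Pi$ ranges over the laws satisfying Assumptions 1 and 2. With $\mu_1(x)=\int yf_1(x,y)\,dy/h(x)$, the minimax regret for the whole gradient curve is
$$R^\circ(n,m)=\inf_{\hat g}\sup_\Pi E\int\big|\hat g(x)-E\{\nabla\mu_1(x)|\text{all data}\}\big|^2dx .$$
Put
$$\rho=\frac{2(s-1)}{2s+d},\qquad K=m^{D/(2s+D)},\qquad \Psi_a(n,m)=\{m(1+ne^{-aK})\}^{-\rho}.$$
The positive constants $c$ and $C$ may change from line to line. They depend only on $d,s,L$ and on fixed auxiliary parameters, never on $n$, $m$ or $\Pi$.

We begin with the lemmas. The first gives one small set of functions that approximates every bounded posterior mean under every population.

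**Lemma 2** *Let $\kappa>D/s$. There is $C_1>0$ with the following property. For $0\le r\le m$ and $0<\delta\le1$, there is a set $\mathcal G_\delta$ of measurable functions from $[0,1]^{Dr}$ to $[-1,1]$ such that*
$$\log|\mathcal G_\delta|\le e^{C_1K}\delta^{-\kappa},\qquad \min_{g\in\mathcal G_\delta}E\big[E\{b(f)|A\}-g(A)\big]^2\le\delta^2$$
*for every law $\Pi$ on $\mathcal F$ and every measurable $b:\mathcal F\to[-1,1]$. Here $f\sim\Pi$, and $A$ consists of $r$ observations from $f$.*

Since $\rho<2s/(2s+D)$, we may fix $t$ with
$$\rho<t<\frac{2s}{2s+D}. \tag{3.1}$$
Take $\kappa=2(1-t)/t>D/s$ in Lemma 2, and put
$$N=ne^{-C_1K},\qquad \delta(\sigma)=\min\{1,(N\sigma^2)^{-t/2}\}.$$
In Lemmas 3–5, Assumptions 1 and 2 hold and $N\ge1$.

**Lemma 3** *Let $A$ consist of $r\le m-1$ observations of unit $1$. Let $b(f)=\int\xi f$, where*
$$\|\xi\|_2\le1,\qquad \sup_{f\in\mathcal F}|b(f)|\le\sigma,\qquad \sigma(1+\|\xi\|_\infty)\le C. \tag{3.2}$$
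*There is a function $\hat b$, computed from units $2,\dots,n$ and equal to zero if $\delta(\sigma)=1$, such that*
$$E\big[\hat b(A)-E\{b(f_1)|A\}\big]^2\le C\sigma^2\delta(\sigma)^2 .$$

For measurable $w:[0,1]\to[-1,1]$, write $\nu_f(x)=\int w(y)f(x,y)\,dy$. Let $\|u\|_{1,2}^2=\|u\|_2^2+\|\nabla u\|_2^2$.

**Lemma 4** *Let $A$ be as in Lemma 3. There are estimators $\hat f$, with values in $[1/L,L]$, and $\hat\nu$, both computed from $A$ and units $2,\dots,n$, such that, uniformly in $w$,*
$$E\|\hat f-E(f_1|A)\|_2^2\le CN^{-t},\qquad E\|\hat\nu-E(\nu_{f_1}|A)\|_{1,2}^2\le CN^{-\rho}.$$

When we condition on all $m$ observations, the other units have no spare observation to serve as a response. The next lemma overcomes this at an exponentially small cost.

**Lemma 5** *Assume (3.2) and fix $0<\eta<1$. There is an estimator $\tilde b$, equal to zero if $\delta(\sigma)=1$, such that*
$$E\big[\tilde b-E\{b(f_1)|Z_{11},\dots,Z_{1m}\}\big]^2\le C\sigma^2\{\delta(\sigma)^{2-2\eta}+e^{-cm}\}.$$

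**Lemma 6** *There is $c_2>0$ such that, if $J\ge m^{1/(2s+D)}$ is an even integer and $M$ is an integer with $1\le M\le\exp(c_2mJ^{-2s})$, then*
$$\min\{R(n,m),R^\circ(n,m)\}\ge c\{m(1+n/M)\}^{-\rho}.$$
*This remains true when $\Pi$ is required to be uniform on $M$ densities in $\mathcal F$, each having $h\equiv1$ and $\|f-1\|_\infty\le\frac12\max\{J^{-s},m^{-s/(2s+d)}\}$.*

We now state the main result.

**Theorem 2** *Under Assumptions 1 and 2, there are $c,C>0$, depending only on $d,s,L$, such that for all $n,m\ge1$,*
$$c\,\Psi_c(n,m)\le R(n,m)\le C\,\Psi_C(n,m).$$
*In particular:*

(i) *if $m$ is bounded, then $R(n,m)\asymp n^{-\rho}$;*

(ii) *if $n\le e^{cK}$, then $R(n,m)\asymp m^{-\rho}$, a rate attained without using any other unit;*

(iii) *as $n\to\infty$, $m^\rho R(n,m)=n^{-\rho+o(1)}$ if and only if $m=o\{(\log n)^{1+2s/(d+1)}\}$.*

**Remark** If all units were identical, the rate would be $(nm)^{-\rho}$. Part (iii) says exactly when this gain survives arbitrary heterogeneity, up to a factor $n^{o(1)}$. The failure in (ii) does not mean that there is nothing to borrow. For the populations used in its proof, the oracle's risk is at most $Ce^{-cK}$.

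We next introduce hidden variables, as in [1].

**Assumption 3** *$f_i=f(\cdot;\beta_i)$, where the $\beta_i$ have an unknown law on $[0,1]^k$ with $k$ fixed. The unknown map $\beta\mapsto f(\cdot;\beta)\in\mathcal F$ satisfies $\|f(\cdot;\beta)-f(\cdot;\beta')\|_\infty\le L|\beta-\beta'|_1$.*

Let $R_k(n,m)$ be the minimax regret for $\theta_{11}$ under Assumptions 1–3.

**Theorem 3** *Along any sequence of pairs $(n,m)$, we have $R_k(n,m)=o(m^{-\rho})$ if and only if $n/m^{ks/(2s+d)}\to\infty$.*

The last theorem concerns the whole curve.

**Theorem 4** *Under Assumptions 1 and 2, for all $n,m\ge1$,*
$$c\{\Psi_c(n,m)+e^{-Cm}\}\le R^\circ(n,m)\le C\{\Psi_C(n,m)+e^{-cm}\}.$$

Thus the whole curve can be pooled fully only within a window of unit sizes. As $n\to\infty$, the relation $m^\rho R^\circ(n,m)=n^{-\rho+o(1)}$ holds if $m\ge C\log n$ and $K=o(\log n)$. It holds only if $m\ge c\log n$ eventually and $K=o(\log n)$.

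## 4 Conclusion

Borrowing strength survives the removal of linearity, normality and a common error law. It takes the form of a quantile regression of each observation on its covariates and on the rest of its unit. In the worst case it is fully effective for small units and ineffective for large ones, unless the units are governed by few hidden variables.

The results have limits. The predictors use $s$ and $L$ and search over large finite sets, so we make no claim of computational efficiency. The lower bound on the densities allows the transformed Cauchy model of Section 2 but excludes normal location models. The constants in the exponents of Theorems 2 and 4 are not determined, and Theorem 3 locates a threshold without giving the rate beyond it.

## Appendix

We use three published facts.

(F1) The logarithm of the $\varepsilon$-covering number, in the supremum norm, of a fixed $C^s$ ball on $[0,1]^D$ is at most $C\varepsilon^{-D/s}$ [19, Theorem 2.7.1].

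(F2) For $d'\in\{d,D\}$, the space $L^2([0,1]^{d'})$ has an orthonormal wavelet basis arranged in levels $l\ge0$ ([20]; [21, Section 4.3]). Level $l$ has at most $C2^{ld'}$ elements, each bounded by $C2^{ld'/2}$. The level-$l$ coefficients of $u$ are bounded by $C\|u\|_{C^s}2^{-l(s+d'/2)}$. Every $u$ in the span of level $l$ satisfies $\|u\|_{1,2}\le C2^l\|u\|_2$.

(F3) For $p\ge8$, the set $\{-1,1\}^p$ contains at least $2^{p/8}$ vectors with pairwise Hamming distances at least $p/8$ [22, Lemma 2.9].

We also need a standard selection inequality. Let $(W_g)_{g\in\mathcal G}$ be a finite family of random variables with means $\Delta_g$, such that $|W_g|\le B$ and $EW_g^2\le B\Delta_g$. Let $\hat g$ minimize the average $\overline W_g$ of $n'$ independent copies, with ties broken in a fixed order. Then
$$E\Delta_{\hat g}\le2\min_g\Delta_g+4B\log|\mathcal G|/n'. \tag{A1}$$
Indeed, $e^{-u}\le1-u+u^2$ for $|u|\le1$, so $Ee^{-W_g/(2B)}\le e^{-\Delta_g/(4B)}$. Jensen's inequality then gives $E\max_g(\Delta_g/2-\overline W_g)\le2B\log|\mathcal G|/n'$. Finally, $E\overline W_{\hat g}\le\min_g\Delta_g$.

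**Proof of Lemma 1** The other units are independent of unit 1. The law of $f_1$ given $A$ and $Z_{11}=z$ is its law given $A$, reweighted by $f(z)/\bar f(z|A)$. Hence
$$\theta^*=E\{f_1(z)\theta(f_1;z)|A\}/\bar f(z|A)\quad\text{at }z=Z_{11}.$$
For fixed $h$, (2.2) shows that $f(z)\theta(f;z)$ is linear in $f$. Bounded derivatives allow us to interchange differentiation and expectation, and the result follows. ∎

**Proof of Theorem 1** Sufficiency follows from Lemma 1. For necessity, suppose that the best predictor of $T$ is identified.

*Step 1: the map $\Phi(f)=f(z)T(\zeta_f)$ is affine on $\mathcal F_\infty$.* Take $f_0\ne f_1$ and put $f_u=(1-u)f_0+uf_1$. Consider a nonzero finitely supported signed measure on $[0,1]$ that annihilates all polynomials of degree at most $m$. Its positive and negative parts have equal mass. After normalization they give two laws on $\{f_u\}$ with the same distribution of the data.

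The denominators of (2.3) agree for these two laws, so the numerators agree too. Taking $z_2=\dots=z_m=z'$, we see that all divided differences of order $m+1$ of
$$u\mapsto\Phi(f_u)f_u(z')^{m-1}$$
vanish. This function is therefore a polynomial of degree at most $m$ for each $z'$. The continuous function $f_1-f_0$ has integral zero, so it vanishes at some $z'$. That choice shows that $\Phi(f_u)$ is a polynomial in $u$. A choice with $f_1(z')\ne f_0(z')$ then shows that its degree is at most one.

*Step 2: for $\zeta_0,\zeta_1\in\mathcal C_z$ and any $C^\infty$ function $\omega:[0,1]^d\to(0,1)$,*
$$T\big((1-\omega)\zeta_0+\omega\zeta_1\big)=(1-\omega(x))T(\zeta_0)+\omega(x)T(\zeta_1). \tag{A2}$$
Choose $\varepsilon>0$ such that both curves take values in $(\varepsilon,1-\varepsilon)$. Let $k_0$ and $k_1$ be smooth probability densities supported in $(0,\varepsilon)$ and $(1-\varepsilon,1)$. Put $\lambda_0=(1-\omega)/2$, $\lambda_1=\omega/2$ and
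$$f_i(x',y')=\lambda_i+\left(\tfrac12-\lambda_i\zeta_i\right)k_0(y')+\left(\tfrac12-\lambda_i(1-\zeta_i)\right)k_1(y'),\qquad i=0,1,$$
where $\lambda_i$ and $\zeta_i$ are evaluated at $x'$. Then $f_i\in\mathcal F_\infty$, and
$$F_{f_i}(x',y')=\tfrac12+\lambda_i(x')\{y'-\zeta_i(x')\},\qquad \varepsilon\le y'\le1-\varepsilon .$$
Thus $\zeta_{f_i}=\zeta_i$ and $f_i(z)=\lambda_i(x)$. The midpoint $(f_0+f_1)/2$ has value $1/4$ at $z$ and trajectory $(1-\omega)\zeta_0+\omega\zeta_1$. Step 1 now gives (A2).

*Step 3.* Constant functions $\omega$ in (A2) show that $T$ is affine. The set $\mathcal C_z-y$ is convex and absorbing in the vector space of smooth functions vanishing at $x$. Hence $T(y+u)=a_0+T_0(u)$, with $T_0$ linear on that space. By (A2) and linearity, $T_0(\omega u)=\omega(x)T_0(u)$ for every smooth $\omega$.

Taylor's formula gives $u(x')=\sum_{p=1}^d(x'_p-x_p)\omega_p(x')$, where the $\omega_p$ are smooth and $\omega_p(x)=\partial_pu(x)$. Therefore $T_0(u)=\sum_p\partial_pu(x)\,T_0(x'_p-x_p)$, which is the required form. ∎

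**Proof of Lemma 2** Let $\mathcal M$ be the set of mixtures $\int f^{\otimes r}d\Pi(f)$, where $\Pi$ is a measure on $\mathcal F$ of mass at most one. We first construct, for every $\kappa>D/s$, a $\delta$-net of $\mathcal M$ in the Hellinger distance $\|\sqrt p-\sqrt{p'}\|_2$ with log-cardinality at most $e^{CK}\delta^{-\kappa}$.

*Step 1: localization.* Put $\varepsilon=m^{-s/(2s+D)}$, so that $m\varepsilon^2=\varepsilon^{-D/s}=K$. By (F1), we can partition $\mathcal F$ into $M_0\le e^{CK}$ Borel cells, each within supremum distance $\varepsilon$ of some $g\in\mathcal F$. Fix one cell, and for $f$ in it write $u=f/g-1$. Then
$$\int ug=0,\qquad \|u\|_\infty\le L\varepsilon,\qquad \|u\|_{C^s}\le C,\qquad 1+u\ge L^{-2}.$$

*Step 2: expansion.* Let $J=\lceil K^{1/D}\rceil$, so that $J^{2s+D}\ge m$. Let $S_l$ be the space of piecewise polynomials of degree less than $s$ on the grid of side $(J2^l)^{-1}$.

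In $L^2(g)$, choose at level $0$ an orthonormal basis of the mean-zero functions in $S_0$. At level $l\ge1$, choose for each cube of grid $l-1$ an orthonormal basis of those functions in $S_l$ that are supported on the cube and orthogonal to $S_{l-1}$. Level $l$ has at most $CK2^{lD}$ elements. Together with $e_0=1$, these functions $e_1,e_2,\dots$ form an orthonormal basis of $L^2(g)$.

Write $u=\sum_{i\ge1}u_ie_i$. By Parseval's identity, and by subtracting a Taylor polynomial on the support of $e_i$,
$$m\sum_iu_i^2\le L^2K,\qquad \sqrt m\,|u_i|\le C_22^{-l(s+D/2)}\quad\text{at level }l\ge1. \tag{A3}$$

Expand $\Lambda_f=\prod_{j\le r}\{1+u(z_j)\}$ in the tensor basis of $L^2(g^{\otimes r})$. Group together the tensors in which each $e_i$, $i\ge1$, occurs $\alpha_i$ times. Such a group has $r!/\{(r-|\alpha|)!\,\alpha!\}\le m^{|\alpha|}/\alpha!$ members, and the normalized group sums are orthonormal. The coefficient of $\Lambda_f$ on the sum indexed by $\alpha$ is therefore bounded in absolute value by
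$$\prod_i\frac{(\sqrt m\,|u_i|)^{\alpha_i}}{\sqrt{\alpha_i!}} .$$

Set $v_i=1/2$ at level $0$ and $v_i=\min\{1/2,C_22^{-l(s+D/2)}\}$ at level $l\ge1$. The $i$-th factor above is at most $v_i^{\alpha_i}\exp(2mu_i^2)$. For $v_i<1/2$ this follows from (A3). For $v_i=1/2$ it follows from $a^j/\sqrt{j!}\le e^{a^2/2}$ with $a=2\sqrt m|u_i|$. Hence the coefficient is bounded by
$$\tau_\alpha=e^{2L^2K}\prod_iv_i^{\alpha_i}.$$
The same bound holds for $\Lambda=\int\Lambda_f\,d\Pi(f)$, for any probability law $\Pi$ on the cell.

*Step 3: an $L^2$ net.* Let $p=2\kappa/(2+\kappa)$, so that $2D/(2s+D)<p<2$. Then $\sum_iv_i^p\le CK\sum_l2^{l\{D-p(s+D/2)\}}\le CK$. Consequently
$$S:=\sum_\alpha\tau_\alpha^p\le e^{CK}\prod_i(1-v_i^p)^{-1}\le e^{CK}.$$
Round each coefficient of $\Lambda$ towards zero to a multiple of $a>0$. The squared error is at most $\sum_\alpha\min(\tau_\alpha,a)^2\le Sa^{2-p}$. The logarithm of the number of possible results is at most
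$$\sum_{\tau_\alpha\ge a}\log(1+2\tau_\alpha/a)\le CSa^{-p}.$$
Since $2p/(2-p)=\kappa$, this gives a $\Delta$-net in $L^2(g^{\otimes r})$ with log-cardinality at most $e^{CK}\Delta^{-\kappa}$. By taking positive parts, we may assume that its elements $\Lambda'$ are nonnegative.

*Step 4: passage to the Hellinger distance.* For fixed $a>0$, we have $(1+u)^{-a}\le1-au+Cu^2$. By convexity,
$$\int\Lambda^{-a}g^{\otimes r}\le\sup_f\Big\{\int(1+u)^{-a}g\Big\}^r\le(1+C\varepsilon^2)^m\le e^{CK},$$
where the supremum is over the cell. For $0<\eta<1$,
$$(\sqrt\Lambda-\sqrt{\Lambda'})^2\le\min\{|\Lambda-\Lambda'|,(\Lambda-\Lambda')^2/\Lambda\}\le|\Lambda-\Lambda'|^{2-\eta}\Lambda^{-(1-\eta)}.$$
Hölder's inequality, with exponents $2/(2-\eta)$ and $2/\eta$, bounds the squared Hellinger distance by $e^{CK}\Delta^{2-\eta}$. We obtain a Hellinger $\delta$-net with log-cardinality at most $e^{CK}\delta^{-2\kappa/(2-\eta)}$. As $\kappa>D/s$ and $\eta$ are arbitrary, the desired bound holds for probability mixtures over one cell.

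*Step 5: combining the cells.* A member of $\mathcal M$ has the form $\sum_{i\le M_0}\pi_ip_i$, where $\sum_i\pi_i\le1$ and $p_i$ is a probability mixture over cell $i$. Round each $\pi_i$ down to a multiple of $\delta^2/M_0$, and then replace each $p_i$ by its net approximation. Each operation moves the mixture by at most $\delta$ in Hellinger distance. For the first, the squared distance is bounded by the $L^1$ distance. For the second, the squared distance is jointly convex. The log-cardinality of the resulting net is at most
$$M_0\{\log(1+M_0/\delta^2)+e^{CK}\delta^{-\kappa}\}\le e^{C'K}\delta^{-\kappa}.$$

*Step 6: posterior means.* Put $p_\pm=\frac12\int(1\pm b(f))f^{\otimes r}d\Pi(f)\in\mathcal M$, and let $\vartheta$ be the polar angle of $U=(\sqrt{p_+},\sqrt{p_-})$. Then $A$ has density $|U|^2$, and $E\{b(f)|A\}=\cos2\vartheta$. Form $U'$ and $\vartheta'$ in the same way from net elements within $\delta/3$ of $p_\pm$, with $\vartheta'=0$ where $U'=0$. Pointwise,
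$$|U|\,|\cos2\vartheta-\cos2\vartheta'|\le2|U|\,|\sin(\vartheta-\vartheta')|\le2|U-U'|.$$
The mean squared error is thus at most $8\delta^2/9$. Take $\mathcal G_\delta$ to be the set of all the functions $\cos2\vartheta'$. ∎

**Proof of Lemma 3** Write $\bar b(A)=E\{b(f_1)|A\}$ and $\delta=\delta(\sigma)$. The case $\delta=1$ is immediate. Otherwise, each unit $i\ge2$ supplies a copy of $(A,Z)$, where $Z$ is a further observation from the same unit. We have $E\{\xi(Z)|A\}=\bar b(A)$ and $E\{\xi(Z)^2|A\}\le L$.

Let $\hat b$ be the least squares fit of $\xi(Z)$ over $g\in\sigma\mathcal G_\delta$. The variables
$$W_g=\{\xi(Z)-g(A)\}^2-\{\xi(Z)-\bar b(A)\}^2=(g-\bar b)(g+\bar b-2\xi)$$
have mean $E(g-\bar b)^2$. By (3.2), $|W_g|\le C$ and $EW_g^2\le CEW_g$. Since $N\ge1$ implies $n\ge2$, (A1) and Lemma 2 give
$$E(\hat b-\bar b)^2\le2\sigma^2\delta^2+C\delta^{-\kappa}/N.$$
Finally, $\delta^{-\kappa}/N=(N\sigma^2)^{1-t}/N=\sigma^2\delta^2$. ∎

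**Proof of Lemma 4** For $\hat f$, apply Lemma 3 to each wavelet $\xi$ on $[0,1]^D$. By (F2), condition (3.2) holds at level $l$ with $\sigma_l=C2^{-l(s+D/2)}$. Only finitely many of the estimates are nonzero. By Parseval's identity the risk is at most
$$C\sum_l2^{lD}\sigma_l^{2-2t}N^{-t}\le CN^{-t},$$
since $D<(2s+D)(1-t)$ by (3.1). Truncation to $[1/L,L]$ does not increase the error.

For $\hat\nu$, use $\xi(x,y)=\psi(x)w(y)$, where $\psi$ is a wavelet on $[0,1]^d$. As $\|\nu_f\|_{C^s}\le L$, condition (3.2) holds with $\sigma_l=C2^{-l(s+d/2)}$. By (F2) and Minkowski's inequality,
$$\big\{E\|\hat\nu-E(\nu_{f_1}|A)\|_{1,2}^2\big\}^{1/2}\le C\sum_{l\ge0}2^{-l(s-1)}\min\big\{1,(2^{l(2s+d)}/N)^{t/2}\big\}. \tag{A4}$$
Because $t>\rho$, the terms increase geometrically while $2^{l(2s+d)}\le N$. Because $s>1$, they decrease geometrically afterwards. The sum is therefore at most $CN^{-\rho/2}$. ∎

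**Proof of Lemma 5** We drop the index of unit 1 and write $\delta=\delta(\sigma)$. Put $\Gamma=4L^2$ and $\lambda=\Gamma^{-1/\eta}$. Let $v$ be an integer with $1\le v\le c_0m$, where $c_0\le1/2$ is chosen below.

*Step 1: a pilot estimator.* Define $\varepsilon$ by $5L\varepsilon^2=\lambda^2$, and take a finite $\varepsilon$-net of $\mathcal F$ in the supremum norm, contained in $\mathcal F$. Let $\hat g$ minimize
$$\|g\|_2^2-\frac2{m-v}\sum_{j>v}g(Z_j)$$
over this net. By Hoeffding's inequality, given $f$, all the averages of $g(Z_j)$ are within $\varepsilon^2$ of their expectations with probability at least $1-Ce^{-cm}$. On this event $\|\hat g-f\|_2^2\le5\varepsilon^2$, so
$$\Xi:=\int(f-\hat g)^2/f\le\lambda^2 .$$
We always have $\Xi\le L^2$. Hence, for small enough $c_0$,
$$E\,\Xi^v\le\lambda^{2v}+CL^{2v}e^{-cm}\le C\lambda^{2v}. \tag{A5}$$

*Step 2: an identity.* For $S\subset\{1,\dots,v\}$, let $b_S=E\{b(f)|Z_j,\,j\notin S\}$. The target is $b_\emptyset$. Put
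$$B_S=\prod_{j\in S}\frac{\hat g(Z_j)}{\bar f(Z_j|A_{S,j})},$$
where $A_{S,j}$ consists of the $Z_i$ with $i\notin S$ or $i>j$, and $\bar f(\cdot|A_{S,j})=E(f|A_{S,j})$. The product of the denominators is the conditional density of $(Z_j)_{j\in S}$ given the other observations. Bayes' formula therefore gives
$$B_Sb_S=E\Big\{b(f)\prod_{j\in S}\frac{\hat g(Z_j)}{f(Z_j)}\,\Big|\,Z_1,\dots,Z_m\Big\}.$$
Summing with alternating signs, we obtain
$$\sum_S(-1)^{|S|}B_Sb_S=E\Big[b(f)\prod_{j\le v}\Big\{1-\frac{\hat g(Z_j)}{f(Z_j)}\Big\}\,\Big|\,Z_1,\dots,Z_m\Big].$$
Given $f$ and $\hat g$, the observations $Z_1,\dots,Z_v$ are independent with density $f$. By Jensen's inequality and (A5), the right side has second moment at most $C\sigma^2\lambda^{2v}$.

*Step 3: estimation.* For $S\ne\emptyset$, each conditioning set above has at most $m-1$ observations. Estimate $b_S$ by Lemma 3 and the denominators of $B_S$ by Lemma 4, and put
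$$\tilde b=-\sum_{S\ne\emptyset}(-1)^{|S|}\hat B_S\hat b_S .$$
We have
$$|\hat B_S|\le L^{2v},\qquad |\hat B_S-B_S|\le L^{2v+1}\sum_{j\in S}|\hat f-\bar f|(Z_j|A_{S,j}).$$
The conditional density of $Z_j$ given $A_{S,j}$ is at most $L$, and $N^{-t/2}\le C\delta$ because $\sigma\le C$. It follows that
$$\{E(\tilde b-b_\emptyset)^2\}^{1/2}\le C\sigma\{(v+1)(2L^2)^v\delta+\lambda^v\}\le C\sigma(\Gamma^v\delta+\lambda^v).$$
This also holds for $v=0$, with $\tilde b=0$. Choose
$$v=\big\lfloor\min\{\eta\log(1/\delta)/\log\Gamma,\ c_0m\}\big\rfloor.$$
Then $\Gamma^v\delta\le\delta^{1-\eta}$ and $\lambda^v\le\lambda^{-1}\max(\delta,\lambda^{c_0m})$, which proves the lemma. ∎

**Proof of Lemma 6** We use $M$ types of unit. One half of the covariate space reveals the type. On the other half, the marginal effects must be learned separately for each type.

*Step 1: construction.* Fix nonzero $\phi\in C_c^\infty((0,1)^d)$ and $\chi\in C_c^\infty((0,1))$, both bounded by one, with $\int\chi=0$ and $\int y\chi(y)\,dy\ne0$. Let $G$ be the smallest even integer not less than $C_3\{m(1+n/M)\}^{1/(2s+d)}$, where $C_3\ge1$ is chosen below.

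Let $I$ range over the $J^D/2$ grid cubes of side $1/J$ in $\{z:x_1\le1/2\}$. Let $Q$ range over the $G^d/2$ grid cubes of side $1/G$ in $\{x:x_1\ge1/2\}$. Denote their lower corners by $z_I$ and $x_Q$. For signs $v_{aI}$ and $\omega_{aQ}$, where $a=1,\dots,M$, define
$$f^{(a)}(z)=1+\eta J^{-s}\sum_Iv_{aI}(\phi\otimes\chi)(J(z-z_I))+\eta G^{-s}\sum_Q\omega_{aQ}\phi(G(x-x_Q))\chi(y).$$
For a small constant $\eta\le1/2$, these densities belong to $\mathcal F$, have $h\equiv1$, and satisfy the stated bound on $\|f-1\|_\infty$. In particular, they lie between $1/2$ and $3/2$.

Suppose that $M\ge2$. Then $J^D\ge mJ^{-2s}\ge(\log2)/c_2$. For small $c_2$ we have $m\ge2$, and (F3) lets us fix the vectors $(v_{aI})_I$ at pairwise distances at least $J^D/16$. Distinct types then have squared Hellinger distance at least $cJ^{-2s}$, whatever $\omega$ is. The Hellinger affinity between their $(m-1)$-fold products is at most $\exp(-c_1mJ^{-2s})$ for a constant $c_1>0$.

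An oracle who knows $\omega$ can thus classify unit 1 by maximum likelihood from $Z_{12},\dots,Z_{1m}$, with error probability at most
$$M\exp(-c_1mJ^{-2s})\le\exp(-c_1mJ^{-2s}/2)\le1/48, \tag{A6}$$
provided $c_2$ is small enough. If $M=1$, fix the $v_{1I}$ arbitrarily; there is no classification error. Let $\Pi_\omega$ be uniform on the $M$ types.

*Step 2: the oracle's risk.* On $Q\times[0,1]$, the effect $\theta(f^{(a)};z)$ takes one of two values $\theta^\pm(z)$, according to the sign $\omega_{aQ}$. By (2.2),
$$|\theta^+(z)-\theta^-(z)|\ge2\eta G^{1-s}\,|(\nabla\phi)(G(x-x_Q))|\,\Big|\int_0^y\chi\Big| .$$
Therefore
$$\Delta:=\int_{x_1\ge1/2}|\theta^+-\theta^-|^2dz\ge cG^{-2(s-1)}.$$
Let $\mathcal E$ be the event that $X_{11}$ lies in $\{x_1\ge1/2\}$. Given the type, $Z_{11}$ is independent of the classification and has density at most $3/2$. Comparing $\theta^*$ with the predictor based on the classified type gives, for every $\omega$,
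$$E\{|\theta^*-\theta_{11}|^21_{\mathcal E}\}\le\tfrac1{48}\cdot\tfrac32\Delta=\Delta/32. \tag{A7}$$

*Step 3: the risk of any predictor.* Give the signs $\omega$ independent uniform laws. Fix $Q$. Condition on the types of all units, and on all signs except $\omega_{aQ}$, where $a$ is the type of unit 1. Let $P_\pm$ be the two resulting laws of the data other than $Z_{11}$.

If $n_1$ units have type $a$, the Kullback–Leibler divergence between these laws is at most $Cmn_1G^{-2s-d}$. Since $En_1\le1+n/M$, Pinsker's and Jensen's inequalities give $E\,\mathrm{TV}(P_+,P_-)\le1/2$ for large $C_3$.

For any $\hat\theta$, we have $|\hat\theta-\theta^+|^2+|\hat\theta-\theta^-|^2\ge\frac12|\theta^+-\theta^-|^2$. The density of $Z_{11}$ is at least $1/2$. Hence the conditional risk on the event $\{X_{11}\in Q\}$ is at least
$$\tfrac18\{1-\mathrm{TV}(P_+,P_-)\}\int_{Q\times[0,1]}|\theta^+-\theta^-|^2dz .$$
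Taking expectations and summing over $Q$, we find that $E\{|\hat\theta-\theta_{11}|^21_{\mathcal E}\}$, averaged over $\omega$, is at least $\Delta/16$.

The event $\mathcal E$ is observed, so under each $\Pi_\omega$,
$$E|\hat\theta-\theta^*|^2\ge E\{|\hat\theta-\theta_{11}|^21_{\mathcal E}\}-E\{|\theta^*-\theta_{11}|^21_{\mathcal E}\}.$$
By (A7), this is at least $\Delta/32\ge c\{m(1+n/M)\}^{-\rho}$ for some $\omega$.

For $R^\circ$, replace $\theta^\pm$ by the two values $\pm\eta G^{1-s}(\nabla\phi)(G(x-x_Q))\int y\chi(y)\,dy$ of $\nabla\mu_1(x)$. Integrate the loss over $\{x_1\ge1/2\}$, and let $P_\pm$ be the laws of all the data. The same inequalities hold, since the density factors $1/2$ and $3/2$ are now replaced by one. ∎

**Proof of Theorem 2** For the lower bound, take $J$ to be the smallest even integer not less than $m^{1/(2s+D)}$, and $M=\lfloor\exp(c_2mJ^{-2s})\rfloor$. Then $M\ge\frac12e^{cK}$, and Lemma 6 applies. Since $\theta$ is bounded on $\mathcal F$, (A6) also gives the bound on the oracle's risk stated after the theorem.

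For the upper bound, suppose first that $N\ge1$. Apply Lemma 4 with $A=(Z_{12},\dots,Z_{1m})$. The choices $w=1_{[0,y]}$ give estimates of $H_{\bar f}(\cdot,y)$ and its gradient, jointly measurable in $y$. The choice $w=1$ gives estimates of $h$ and $\nabla h$.

The expression (2.2) is a Lipschitz function of $(f,h,H_f,\nabla_xH_f,\nabla h)$ on the box
$$[1/L,L]^2\times[0,L]\times[-L,L]^{2d}.$$
Truncate the estimates to this box, and let $\hat\theta$ be the resulting value of (2.2) at $Z_{11}$. Given $A$ and the other units, $Z_{11}$ has density at most $L$. Lemmas 1 and 4 therefore give
$$E|\hat\theta-\theta^*|^2\le C(N^{-t}+N^{-\rho})\le CN^{-\rho}. \tag{A8}$$
If $N<1$, the bound $CN^{-\rho}$ holds with $\hat\theta=0$.

Conditionally on $f_1$, the observations of unit 1 may be regarded as $m$ units of size one, drawn from the point mass at $f_1$. For that population the best predictor is $\theta_{11}$ itself. So (A8) also gives a predictor that uses only unit 1 and has risk, and hence regret, at most $Cm^{-\rho}$.

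Choosing the better of the two bounds gives $R(n,m)\le C(m+N)^{-\rho}$. Since $\log m\le CK$, we have $N\ge mne^{-CK}$, which proves the upper bound. Statements (i)–(iii) follow directly from the two bounds, because the condition in (iii) is equivalent to $K=o(\log n)$. ∎

**Proof of Theorem 3** Put $\varepsilon=m^{-s/(2s+d)}$.

*Necessity.* Take $J$ to be the smallest even integer not less than $m^{1/(2s+d)}$. Then $mJ^{-2s}\ge cm^{d/(2s+d)}$, so Lemma 6 allows $M=\lfloor1/\varepsilon\rfloor^k$ for all large $m$. For the remaining $m$, take $M=1$.

The $M$ densities are within supremum distance $\varepsilon$ of each other. Attach them to the points of a regular grid in $[0,1]^k$, whose spacing is at least $\varepsilon$, and interpolate multilinearly. Since $\mathcal F$ is convex, Assumption 3 holds. Thus
$$R_k(n,m)\ge cm^{-\rho}(1+n\varepsilon^k)^{-\rho},$$
which proves necessity.

*Sufficiency.* Suppose that $n\varepsilon^k\to\infty$. Theorem 2 covers subsequences on which $m$ is bounded, so assume $m\to\infty$. By discarding units we may also assume $n\le m^{k+1}$.

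Lemma 4, applied within unit 1 as in the preceding proof, estimates $f_1$ with risk $O(m^{-t})=o(m^{-\rho})$ without using $Z_{11}$. By the substitution argument leading to (A8), it suffices to estimate $\nu=\nu_{f_1}$, again without using $Z_{11}$, so that $E\|\hat\nu-\nu\|_{1,2}^2=o(m^{-\rho})$ uniformly in $w$ and $\Pi$.

Let $\mathcal B$ be the $C^s$ ball of radius $L$ on $[0,1]^d$, which is closed and convex in $L^2$. For $\nu'\in\mathcal B$, (F2) gives
$$\|\nu'-\nu\|_{1,2}\le C\sum_l2^l\min\{\|\nu'-\nu\|_2,2^{-ls}\}\le C\|\nu'-\nu\|_2^{1-1/s}. \tag{A9}$$

Fix an integer $n_0\ge1$. For each set of $n_0$ units other than the first, form a candidate as follows. Estimate the wavelet coefficients at the levels with $2^l\le(n_0m)^{1/(2s+d)}$ by the pooled averages of $\psi(X)w(Y)$, and project the resulting function onto $\mathcal B$ in $L^2$. If the densities of these units are all within supremum distance $\varepsilon/n_0$ of $f_1$, then (F2) bounds the candidate's squared $L^2$ risk, given the densities, by
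$$C\{(n_0m)^{-2s/(2s+d)}+\varepsilon^2/n_0^2\}\le C\varepsilon^2n_0^{-2s/(2s+d)}.$$

Such a set of units exists with probability tending to one. To see this, partition $[0,1]^k$ into at most $C(n_0/\varepsilon)^k$ cells whose images have diameter at most $\varepsilon/n_0$. By exchangeability, the probability that the cell of $\beta_1$ contains at most $n_0$ units is at most $Cn_0(n_0/\varepsilon)^k/n$, which tends to zero.

Add one more candidate, built in the same way from half of $Z_{12},\dots,Z_{1m}$ with levels $2^l\le m^{1/(2s+d)}$. Its risk given the densities is at most $C\varepsilon^2$. Let $\hat\nu$ be the candidate $\nu'$ that minimizes the average of $\|\nu'\|_2^2-2w(Y)\nu'(X)$ over the other half.

Conditionally on the densities and the candidates, the difference between this loss at $\nu'$ and at $\nu$ is bounded. It has mean $\|\nu'-\nu\|_2^2$ and second moment at most $C\|\nu'-\nu\|_2^2$. There are at most $n^{n_0}+1$ candidates, so (A1) gives
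$$E\|\hat\nu-\nu\|_2^2\le C\varepsilon^2\{n_0^{-2s/(2s+d)}+o(1)\}+Cn_0\frac{\log m}m .$$
The last term is $o(\varepsilon^2)$. By (A9) and Jensen's inequality, $\limsup m^\rho R_k(n,m)\le Cn_0^{-\rho}$, where $C$ does not depend on $n_0$. Letting $n_0\to\infty$ completes the proof. ∎

**Proof of Theorem 4** For the upper bound, suppose that $N\ge1$ and take $w(y)=y$. The best predictor of $\nabla\mu_1$ is $\nabla(\bar\nu/h)$, where $\bar\nu=E(\nu_{f_1}|Z_{11},\dots,Z_{1m})$.

Choose $\eta$ so that $t(1-\eta)>\rho$, and estimate the wavelet coefficients of $\bar\nu$ by Lemma 5. Then (A4) holds with $t(1-\eta)$ in place of $t$ and with the extra term $Ce^{-cm}\sum_l2^{-l(s-1)}$. Hence the estimator satisfies
$$E\|\tilde\nu-\bar\nu\|_{1,2}^2\le C(N^{-\rho}+e^{-cm}).$$
Estimate $h$ by Lemma 4, truncate and substitute. This gives $R^\circ\le C(N^{-\rho}+e^{-cm})$, a bound that is trivial when $N<1$. Lemma 4 applied within unit 1 also gives $R^\circ\le Cm^{-\rho}$. The two bounds combine as in the proof of Theorem 2.

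Lemma 6 gives $R^\circ\ge c\Psi_c(n,m)$. It remains to prove that $R^\circ\ge ce^{-Cm}$. Let $\varphi$ be a small positive multiple of the function $\phi\otimes\chi$ from the proof of Lemma 6, so that $f_u=1+u\varphi\in\mathcal F$ and $f_u\le2$ for $0\le u\le1$.

Define two laws for $u$ by placing mass $2^{-m}\binom{m+1}i$ at $i/(m+1)$, for even $i$ and for odd $i$ respectively. Their moments agree up to order $m$. Their moments of order $m+1$ differ in absolute value by
$$\Delta_m=2^{-m}\frac{(m+1)!}{(m+1)^{m+1}}\ge(2e)^{-m-1}.$$
Both laws give the same density $p\le2^m$ to the observations of a unit, and hence the same law to all the data. The two posterior means of $u$ differ by $\pm\Delta_m\prod_j\varphi(Z_{1j})/p(Z_{11},\dots,Z_{1m})$. The mean square of this difference is at least
$$\Delta_m^2(\|\varphi\|_2^2/2)^m\ge e^{-Cm}.$$
The gradient of the regression function of $f_u$ is $u$ times a fixed nonzero function. Every predictor therefore has regret at least $ce^{-Cm}$ under one of the two laws. ∎
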